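\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}

\title{The Minimax Cost of Reusing One Sample\\ Across Many Risk Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning methods solve a sequence of risk minimization problems in which each loss depends on the earlier fits. These fits act as in-sample nuisances whose joint complexity grows with the number of stages $T$. We determine, up to logarithmic factors, how much regret this reuse of data must cost. The setting is a fixed, uniformly bounded class with fat-shattering dimension $d(\tau)$, a sample of $n$ i.i.d.\ observations, and Lipschitz losses that may depend on the earlier fits in any way. We construct a randomized, reweighted form of empirical risk minimization whose regret at every stage is, up to logarithmic factors, at most the single-stage rate plus
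\[
\sup_{0<\tau\le1}\ \tau\min\bigl\{1,\ \sqrt T\,d(\tau)/n\bigr\}.
\]
The single-stage rate is the usual fast rate when a Bernstein condition holds. For every convex class we prove a matching lower bound for all learners, in the worst case over distributions and convex Lipschitz losses with a given Bernstein constant of at least $8$.

For convex classes with $d(\tau)\asymp\tau^{-p}$, it follows that polynomially many stages can be run at the single-stage minimax rate, up to logarithmic factors, exactly when $p<2$. A Donsker-type condition is thus needed on the target class, while no complexity condition is needed on the nuisances. For monotone functions, $n^{2/3}$ stages can share one sample at regret $n^{-2/3}$ up to logarithms, whereas sample splitting gives $n^{-2/9}$. Our learner is not computationally efficient in general.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

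\section{Introduction}

Empirical risk minimization (ERM) is often applied many times to one data set. Boosting fits the residuals left by earlier fits, sequential regression builds pseudo-outcomes from earlier regressions, and iterative reweighting builds weights from them. In each case the loss at stage $t$ has the form $\ell_{\hat g_t}$, where the nuisance $\hat g_t$ is computed from earlier fits. The quantity to control is the regret under this estimated loss, because regret-transfer inequalities convert it into regret under the true loss \citep{foster}.

There are two standard ways to control it. Sample splitting gives each of the $T$ stages its own fold, and so replaces $n$ by $n/T$ in every rate. The alternative is to reuse the sample and pay for the complexity of the nuisance. \citet[Section~5.3]{vdl} shows that in-sample ERM keeps its oracle rate when the nuisance class satisfies a Donsker-type condition and the target class satisfies an $L^2$-to-$L^\infty$ interpolation inequality. However, when a loss can depend on all earlier fits, the entropy of the nuisance class can grow linearly with the number of stages, and the condition soon fails. This raises a basic question: how many stages can share one sample before the oracle rate is lost, and what is the best possible regret after that?

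We answer this question up to logarithmic factors. Fix a class $\F$ of functions bounded by one, with fat-shattering dimension $d(\tau)$. Suppose that the losses are Lipschitz and satisfy a Bernstein condition with constant $c$, where $c=\infty$ means no condition. Define
\begin{equation}\label{eq:rates}
\delta_n^2(c):=\sup_{0<\tau\le1}\min\Bigl\{\tau,\ \tau\sqrt{\frac{d(\tau)}n},\ \frac{c\,d(\tau)}n\Bigr\},
\qquad
\rho_{n,T}:=\sup_{0<\tau\le1}\tau\min\Bigl\{1,\ \frac{\sqrt T\,d(\tau)}n\Bigr\},
\end{equation}
where the last entry of the first minimum is omitted if $c=\infty$. Our main result is that, for every convex $\F$ (suitably normalized and separable) and every $c\ge8$,
\begin{equation}\label{eq:main}
\text{minimax regret over $T$ stages}\ \asymp\ \delta_n^2(c)+\rho_{n,T}\qquad\text{up to logarithmic factors.}
\end{equation}
The upper bound also holds for nonconvex classes. The first term is the single-stage rate and plays the role of a squared critical radius \citep{bbm}. The second is the entire cost of reuse.

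The cost is additive, and it depends on a different feature of the class than the oracle rate does. Within each scale $\tau$ it is linear in $d(\tau)/n$, whereas the usual chaining bound involves the square root of this ratio. If $d(\tau)\asymp\tau^{-p}$ with $p<2$, $c$ is a fixed finite constant and $T\le n^2$, then \eqref{eq:main} equals
\[
n^{-2/(2+p)}+(\sqrt T/n)^{\min\{1,\,1/p\}},
\]
so a polynomial number of stages is free. If $p\ge2$, no polynomial number is free.

\paragraph{Scope and intent.}
Our results concern what is statistically possible. The learner searches over covers of $\F$, and we have not tried to reduce the power of the logarithm. The class is fixed in advance, and the lower bound is a worst case over distributions and losses. The nuisances may be arbitrary functions of earlier fits and of independent data, but they may not access the sample in any other way. Our results therefore complement the theorem of \citet{vdl}, which concerns ordinary ERM with a nuisance fitted directly to the sample.

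\paragraph{Related work.}
\citet{chen} avoid sample splitting for scalar parameters by assuming that the nuisance learner is stable. \citet{cui} give exact asymptotics for two ERMs fitted in succession to Gaussian mixture data.

Our model of reuse comes from adaptive data analysis \citep{dworka,hu}. There, $\sqrt T/\alpha^2$ observations suffice, up to logarithms, to estimate $T$ adaptively chosen bounded means to accuracy $\alpha$ \citep{bassily}, and $\sqrt T/\alpha$ are necessary \citep{su}. \citet{bassily} also treat finite and finite-dimensional convex minimization problems, again with a factor $\sqrt T/\alpha^2$. This factor is unavoidable for methods that keep the unweighted sample representative \citep{nissim}, and for suitable batches of queries \citep{livni,lyu}. Whether $\sqrt T/\alpha+1/\alpha^2$ observations suffice for scalar means is the question taken up by \citet{grib}. Our concentration theorem has this scaling when applied to single functions. We claim no novelty for that case, and our proofs do not use their results. A scalar guarantee does not by itself give \eqref{eq:main}, because each stage must compare exponentially many candidates, at several scales, with errors that adapt to the variance. To our knowledge, the class-by-class characterization \eqref{eq:main} is new.

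The proofs use several known ideas. These include the exponential mechanism \citep{mt}, updating weights only when an error is detected \citep{hr}, description-length bounds \citep{dworkb}, and covers built from a public unlabeled sample \citep{abm}. Lemma~\ref{lem:stable} is a multiplicative generalization bound in the spirit of \citet{fs}, proved by conditioning on the output as in \citet{jung}. The lower bound adapts the fingerprinting argument of \citet{su} and \citet{nissim}.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the setup. Section~\ref{sec:blue} shows how to keep a reused sample valid by reweighting it. Section~\ref{sec:regret} constructs the learner, states the upper and lower bounds, and gives examples. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

A \emph{learner} holds $n\ge2$ independent observations from a distribution $P$ on $\mathcal Z$. Each observation $z$ contains a covariate $x\in\mathcal X$. The class $\F$ consists of measurable functions from $\mathcal X$ to $[-1,1]$. To avoid questions of measurability, we assume that each member of $\F$ is a pointwise limit of a sequence from a fixed countable subclass $\F'$.

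At stage $t=1,\dots,T$, a \emph{pipeline} submits a loss $\ell_t:\mathcal Z\times[-1,1]\to\mathbb R$, and the learner returns a fit $\hat f_t\in\F$. The loss may depend in any way on $\hat f_1,\dots,\hat f_{t-1}$, on $P$, and on randomness independent of the sample. We write $\ell_t(f)$ for the function $z\mapsto\ell_t(z,f(x))$ and define
\[
R_t(f):=P\ell_t(f),\qquad \Reg_t(f):=R_t(f)-\inf_{f'\in\F}R_t(f').
\]
Here $P$ integrates over a new observation with $\ell_t$ held fixed. Only loss differences matter, so we may subtract $\ell_t(z,0)$ when convenient.

We write $\|q\|^2:=Pq^2$, $y_+:=\max\{y,0\}$, and $[y]_r$ for $y$ clipped to $[-r,r]$. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Conditions on the losses and the class}

Points $x_1,\dots,x_d$ are \emph{$\tau$-shattered} if there are levels $s_1,\dots,s_d$ such that, for each $\sigma\in\{-1,1\}^d$, some $f\in\F$ satisfies $\sigma_j\{f(x_j)-s_j\}\ge\tau$ for all $j$. The fat-shattering dimension $d(\tau)$ is the largest such $d$, possibly infinite. We use the following conditions.

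\begin{enumerate}[label=\bfseries A\arabic*),ref=A\arabic*]
\item\label{A1} (Lipschitz losses.) Every loss that the pipeline can submit satisfies $|\ell_t(z,y)-\ell_t(z,y')|\le|y-y'|$.
\item\label{A2} (Normalization.) $d(1/2)\ge1$.
\item\label{A3} (Bernstein condition at stage $t$, with constant $c\in[1,\infty]$.) Either $c=\infty$, or $R_t$ has a minimizer $f_{0,t}\in\F$ with $\|\ell_t(f)-\ell_t(f_{0,t})\|^2\le c\,\Reg_t(f)$ for all $f\in\F$.
\end{enumerate}

Any bounded class with more than one member satisfies \ref{A2} after centering and rescaling. Under \ref{A2}, $\rho_{n,T}\ge1/(2n)$. We also have $\rho_{n,1}\le\delta_n^2(c)$.

The dimension enters the upper bound through one classical fact \citep[see][Theorem~12.8]{alon,ab}. Under \ref{A2}, for any $m'$ points and any $\tau\le1$, the class $\F$ has a $\tau$-cover in the supremum norm over these points whose log-cardinality is at most
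\begin{equation}\label{eq:cover}
C\min\{d(\tau/4),m'\}\log^2(4m'/\tau).
\end{equation}

\section{Proof blueprint: repairing a reused sample}\label{sec:blue}

\subsection{Warm-up: why reweighting helps}

For a fixed function with $|q|\le1$ and the empirical distribution $P_m$ of $m$ observations, the inequality $e^q\le1+q+q^2$ gives
\[
|(P_m-P)q|\le Pq^2+\frac{\log(2/\eta)}m\qquad\text{with probability at least }1-\eta.
\]
Optimizing over multiples of $q$ yields the variance term and the range term of Bernstein's inequality. We aim for a similar bound over $N$ adaptively chosen families of functions, at the price of requiring $|q|\lesssim N^{-1/2}$. After rescaling, this leaves the variance term unchanged and multiplies only the range term by $\sqrt N$.

With this restriction, randomization can ensure that each observation changes the probability of the released results by only a constant factor. That is too weak to prevent overfitting. It does mean that, given the results, the sample looks as if it had been drawn under a bounded change of measure, which bounded weights can undo. We learn the weights by comparing the sample with a second fold. The second fold reveals information mainly when it detects an error, so it overfits more slowly. It is corrected in turn by a third fold, and so on. After $O(\log N)$ folds, the last one reveals nothing.

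\subsection{The calibration procedure}

Fix an integer $N\ge2$ and a number $b\ge0$. Let $L:=\lceil\log_2N\rceil+1$, and take $L$ independent folds of size $m$ with empirical distributions $P^1,\dots,P^L$. For a number $\Lambda\ge\log(4NL)$, set
\[
B:=b+\Lambda,\qquad \varepsilon:=\frac1{100\sqrt{N\Lambda}},\qquad \gamma:=\frac{224B}m,\qquad \Psi(y):=\int_0^y(1-[u]_1)\,du.
\]
Fold $j$ carries a function $G_j:\mathcal Z\to\mathbb R$, initially zero, and the weight function $w_j:=\Psi'(G_j)\in[0,2]$. For $1\le j<L$, define
\[
\Gamma_j(q):=P^j\{\Psi(G_j+q)-\Psi(G_j)\}+2P^{j+1}\{\Psi(G_{j+1}-q/2)-\Psi(G_{j+1})\}.
\]
To first order, this is the difference between the weighted means of $q$ in folds $j$ and $j+1$.

A \emph{draw} from a finite set of options with scores $s_o$ returns $o$ with probability proportional to $e^{s_o}$. The procedure serves at most $N$ requests, of two kinds.

\begin{itemize}
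\item \textsc{Calibrate}$(\Q)$, where $\Q$ contains at most $e^b$ functions, each bounded by $\varepsilon$ in absolute value. Draw from the option ``stop'', with score $0$, and the options $(j,q)$ with $1\le j<L$ and $q\in\Q\cup-\Q$, with scores $m\{\Gamma_j(q)-\gamma\}$. If $(j,q)$ is drawn, make the \emph{update at level $j$}
\[
G_j\leftarrow G_j+q,\qquad G_{j+1}\leftarrow G_{j+1}-q/2,
\]
and draw again. The request ends when ``stop'' is drawn. If the total number of updates over all requests reaches $N$, this request and all later \textsc{Calibrate} requests end without further draws.
\item \textsc{Select}. The request specifies at most $e^b$ options and a score for each. The scores are functions of fold~$1$ that change by at most $4\varepsilon$ when one observation is replaced. The procedure makes one draw.
\end{itemize}

Each request may depend on the outcomes of all earlier draws, and on a random element $\omega$ that is independent of the folds and of the randomness of the draws. The stated restrictions must hold for every possible history.

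\begin{theorem}[Uniform local concentration under data reuse]\label{thm:conc}
With probability at least $1-7mLe^{-\Lambda}$, every draw returns an option whose score is within $2B$ of the largest, and at the end of every request \textsc{Calibrate}$(\Q)$,
\[
|P^1(w_1q)-Pq|\le CL\Bigl(Pq^2+\frac Bm\Bigr)\qquad\text{for all }q\in\Q.
\]
\end{theorem}

\subsection{Proof in three steps}

The proof follows the usual pattern of a basic inequality, a concentration bound, and a fixed-point argument. Here the pattern is applied to the number of updates. Let $U_j$ be the total number of updates at level $j$ for $1\le j<L$, and put $U_0:=N$ and $U_L:=0$. In the first two steps, $G_j$ denotes its final value.

\paragraph{Step 1. A deterministic identity.}
An update at level $j$ leaves $\sum_i2^iG_i$ unchanged, so this sum is identically zero. The same update increases $\sum_i2^iP^i\Psi(G_i)$ by exactly $2^j\Gamma_j(q)$. Hence
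\begin{equation}\label{eq:basic}
\sum_{\text{updates }(j,q)}2^j\Gamma_j(q)=\sum_{j=1}^L2^j\{P^j\Psi(G_j)-PG_j\},
\end{equation}
where each $\Gamma_j(q)$ is evaluated just before its update.

\paragraph{Step 2. A high-probability bound.}
The next lemma bounds each term on the right by the number of outcomes that involved the corresponding fold. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:events}
With probability at least $1-7mLe^{-\Lambda}$, the following hold for all $j\le L$ and all functions $q$ submitted for calibration.
\begin{enumerate}[label=(\alph*)]
\item Every draw returns an option whose score is within $2B$ of the largest.
\item $P^j\Psi(G_j)-PG_j\le14B(U_{j-1}+U_j)/m$.
\item $P^jq^2\le2Pq^2+10B/m$.
\item If $U_{L-1}=0$, then $|(P^L-P)q|\le Pq^2+2B/m$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3. The fixed-point argument.}
Work on this event, and let $\Sigma:=\sum_{j=1}^{L-1}2^jU_j$. By (a), every update has $\Gamma_j(q)\ge\gamma-2B/m\ge112B/m$. Combining \eqref{eq:basic} with (b) gives
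\[
112\,\Sigma\le14\sum_{j=1}^L2^j(U_{j-1}+U_j)=14(2N+3\Sigma),
\]
so $\Sigma\le2N/5$. The limit of $N$ updates is therefore never reached. Since $2^{L-1}\ge N$, we also have $U_{L-1}=0$, and so $w_L=1$ throughout.

Every \textsc{Calibrate} request thus ends with ``stop''. At that moment, (a) gives $\Gamma_j(\pm q)\le2\gamma$ for all $j<L$ and $q\in\Q$. Because $\Psi'$ is $1$-Lipschitz, $\Psi(y+h)-\Psi(y)\ge\Psi'(y)h-h^2/2$. It follows that
\[
|P^j(w_jq)-P^{j+1}(w_{j+1}q)|\le2\gamma+\tfrac12P^jq^2+\tfrac14P^{j+1}q^2.
\]
Summing over $j<L$ and applying (c) and (d) proves Theorem~\ref{thm:conc}.\qed

\section{Regret via the fat-shattering dimension}\label{sec:regret}

\subsection{The learner}

Applying Theorem~\ref{thm:conc} to a single cover of $\F$ would multiply the full range of the loss by the entropy at the finest scale. To obtain $\rho_{n,T}$, we give each scale its own folds, so that large entropy is paired only with small increments. To keep the fast rate, we repeatedly recenter the increments at the current fit.

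\paragraph{Parameters.}
Given $\eta\in(0,1)$, set
\[
K:=\lceil\log_2n\rceil,\quad N:=TK(K+1),\quad \Lambda:=\log(9nN/\eta),\quad m:=\lfloor n/(KL+1)\rfloor,
\]
with $L$ and $\varepsilon$ as in Section~\ref{sec:blue}. If $m=0$, the learner returns an arbitrary member of $\F$. Otherwise, let
\[
\tau_k:=2^{-k},\qquad d_k:=\min\{d(\tau_k/32),n\},\qquad H_k:=C_1\Lambda^2d_k.
\]
The universal constant $C_1\ge1$ is chosen so that $H_k$ dominates \eqref{eq:cover} for $m'\le2m$ and $\tau=\tau_k/8$, $k\le K$.

One fold of size $m$ is a \emph{pilot} sample. For each scale $k=1,\dots,K$, another $L$ folds run a separate copy of the calibration procedure, with $b_k:=KH_k+\log(K+1)$ and $B_k:=b_k+\Lambda$. We write $\hat P_kq$ for the current weighted mean $P^1(w_1q)$ in copy $k$. The pilot is used once, to build the following tree.

\begin{lemma}[A chaining tree]\label{lem:tree}
Assume \ref{A2}. From the pilot, one can construct a rooted tree with all leaves at depth $K$ that has the following properties. Each node carries a function from $\mathcal X$ to $[-1,1]$, and the root carries $0$. There are at most $e^{KH_k}$ nodes at depth $k$, and each differs from its parent by at most $3\tau_k$ in supremum norm. Each $f\in\F'$ is assigned a leaf $v(f)$, and every leaf is assigned to some $f$. With probability at least $1-2Ke^{-\Lambda}$,
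\[
\sup_{f\in\F'}P|v(f)-f|\le\zeta:=\tau_K+8\sum_{k=1}^K\tau_k\min\{1,10H_k/m\}.
\]
\end{lemma}

We identify nodes with their functions and write $v_k$ for the depth-$k$ ancestor of a leaf $v$. For each leaf $v$, we fix a representative $f_v\in\F'$ with $v(f_v)=v$.

\paragraph{One stage.}
Given the loss $\ell=\ell_t$, the learner starts from a fixed leaf $g$ and repeats the following round $K$ times. It then returns $\hat f_t:=f_g$.

\begin{enumerate}[label=(\roman*)]
\item \emph{Decompose.} Let $\theta_k:=3\sum_{k<i\le K}\tau_i$, and let $S_\theta(y):=y-[y]_\theta$ denote soft thresholding. For a node $u$ at depth $k$, put $h_u:=S_{\theta_k}\{\ell(u)-\ell(g)\}$. For $k\ge1$, put $q_u:=h_u-h_{\mathrm{parent}(u)}$.
\item \emph{Calibrate.} For each $k$, send copy $k$ the request \textsc{Calibrate}$(\Q_k)$, where
\[
\Q_k:=\{2^{-i}\varepsilon\,q_u/(6\tau_k):\ u\text{ at depth }k,\ 0\le i\le K\}.
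\]
\item \emph{Descend.} Start at the root. For $k=1,\dots,K$, draw a child $u$ of the current node with score
\[
-\frac{m\varepsilon}{6\tau_k}V_k(u),\qquad V_k(u):=\min_{\text{leaves }v:\ v_k=u}\ \sum_{i=k}^K\hat P_i\,q_{v_i}.
\]
The leaf that is reached becomes the new $g$.
\end{enumerate}

Step (iii) approximately minimizes the weighted empirical risk $\hat R(v):=\sum_{k=1}^K\hat P_kq_{v_k}$, which estimates $R_t(v)-R_t(g)$. The learner does not use the Bernstein constant.

\subsection{A general high-probability regret theorem}

\begin{theorem}[Regret under data reuse]\label{thm:upper}
Assume \ref{A1} and \ref{A2}. For every $P$ and every pipeline, the following holds with probability at least $1-\eta$. At each stage $t\le T$, and for each $c$ such that \ref{A3} holds at that stage,
\[
\Reg_t(\hat f_t)\le C\log^9(nT/\eta)\,\bigl\{\delta_n^2(c)+\rho_{n,T}\bigr\}.
\]
\end{theorem}

When $\ell_t=\ell_{\hat g_t}$, this bounds the regret under the estimated nuisance. The nuisance need not converge or lie in a small class, and the loss need not have a product structure. If $R_t$ grows quadratically around its minimizer, the bound also controls the squared $L^2(P)$ error.

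\subsection{A matching lower bound}

In this subsection $\mathcal Z=\mathcal X\times[0,1]$, where the second coordinate can encode any finite amount of auxiliary data.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\F$ be convex and $c\in[8,\infty]$. Consider any learner, even one allowed to return functions $\mathcal X\to[-1,1]$ outside $\F$. There are a distribution $P$ and a pipeline whose losses are convex in $y$ and satisfy \ref{A1} and \ref{A3} with constant $c$, such that
\[
\frac1T\sum_{t=1}^TE\,\Reg_t(\hat f_t)\ge C^{-1}\bigl\{\delta_n^2(c)+\rho_{n,T}\bigr\}.
\]
\end{theorem}

The losses in the proof are weighted absolute losses with a ridge penalty. The pipeline uses the learner's fits to identify sampled individuals and then gives them weight zero. In this way, $T$ stages exhaust a region of the covariate space that holds about $\sqrt T$ observations.

Let $\mathcal M_{n,T}(\F,c)$ be the infimum over learners of the supremum of $E\max_{t\le T}\Reg_t(\hat f_t)$. The supremum is over all $P$ and all pipelines that satisfy \ref{A1} and, at every stage, \ref{A3} with constant $c$. Regret is at most $2$, so Theorem~\ref{thm:upper} with $\eta=1/n$ and Theorem~\ref{thm:lower} give the following characterization.

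\begin{corollary}[Minimax regret]\label{cor:minimax}
For every convex class satisfying \ref{A2} and every $c\in[8,\infty]$,
\[
C^{-1}\{\delta_n^2(c)+\rho_{n,T}\}\le\mathcal M_{n,T}(\F,c)\le C\log^9(nT)\,\{\delta_n^2(c)+\rho_{n,T}\}.
\]
\end{corollary}

\subsection{Illustrative examples}

\begin{corollary}[How many stages are free]\label{cor:poly}
Let $\F$ be convex with $d(\tau)\asymp\tau^{-p}$ on $(0,1/2]$ for some $p>0$, and fix $c\in[8,\infty)$. For $T\le n^2$, up to logarithmic factors and constants depending on $\F$ and $c$,
\[
\mathcal M_{n,T}(\F,c)\asymp n^{-\min\{2/(2+p),\,1/p\}}+(\sqrt T/n)^{\min\{1,\,1/p\}}.
\]
For $T=\lfloor n^\vartheta\rfloor$ with $\vartheta\in[0,2]$, this is within logarithmic factors of $\mathcal M_{n,1}(\F,c)$ if and only if
\[
\vartheta\le\frac{2\min\{p,\ (2-p)_+\}}{2+p}.
\]
\end{corollary}

\begin{proof}
The supremum defining $\delta_n^2(c)$ is attained, up to constants, at $\tau\asymp n^{-1/(2+p)}$ if $p\le2$ and at $\tau\asymp n^{-1/p}$ if $p\ge2$. The supremum defining $\rho_{n,T}$ is attained, up to constants, at $\tau=1/2$ if $p\le1$ and at $\tau\asymp(\sqrt T/n)^{1/p}$ if $p\ge1$. Comparing the two exponents gives the last claim.
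\end{proof}

The critical exponent is positive exactly when $p<2$, the range in which the uniform entropy integral converges \citep{mv}. It is largest at $p=1$. Smoother classes allow fewer free stages because their oracle rate is faster. Table~\ref{tab} lists some cases.

\begin{table}[h]
\centering
\caption{Minimax regret for fixed $c\in[8,\infty)$ and $T\le n^2$, up to logarithmic factors. H\"older balls have smoothness $s$ on $[0,1]^D$.}\label{tab}
\begin{tabular}{|lll|}
\hline
Class & Minimax regret & Free stages\\
\hline
H\"older, $s\ge D$ & $n^{-2s/(2s+D)}+\sqrt T/n$ & $n^{2D/(2s+D)}$\\
Monotone on $[0,1]$ & $n^{-2/3}+\sqrt T/n$ & $n^{2/3}$\\
H\"older, $D/2<s<D$ & $n^{-2s/(2s+D)}+(\sqrt T/n)^{s/D}$ & $n^{2(2s-D)/(2s+D)}$\\
H\"older, $s\le D/2$ & $(\sqrt T/n)^{s/D}$ & $1$\\
Step functions on $k\le\sqrt n$ fixed cells & $\min\{1,k\sqrt T/n\}$ & $1$\\
\hline
\end{tabular}
\end{table}

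\begin{example}[Weighted pseudo-outcome regression]
Let $\F$ be convex and $\ell_t(z,y)=\frac14\hat w_t(z)\{\hat g_t(z)-y\}^2$. The weight $\hat w_t\in[0,1]$ and the pseudo-outcome $\hat g_t\in[-1,1]$ are arbitrary functions of the earlier fits. Then \ref{A1} holds. If the risk has a minimizer, convexity gives $\Reg_t(f)\ge\frac14P\{\hat w_t(f-f_{0,t})^2\}$, so \ref{A3} holds with $c=4$.

For monotone functions, Theorem~\ref{thm:upper} gives regret $\epsilon$ at all $T$ stages from
\[
n\asymp\epsilon^{-3/2}+\sqrt T/\epsilon
\]
observations, up to logarithmic factors. Sample splitting uses $T\epsilon^{-3/2}$.
\end{example}

\begin{example}[Cost-sensitive classification]
Let $\F$ be a class of $\{-1,1\}$-valued rules with VC dimension $V\ge1$. Let $\ell_t(z,y)=y\,\hat g_t(z)$, where the cost $\hat g_t\in[-1,1]$ is built from the earlier fits. Theorem~\ref{thm:upper} with $c=\infty$ gives regret $\sqrt{V/n}+V\sqrt T/n$, up to logarithmic factors. The usual slow rate therefore survives $n/V$ stages.
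\end{example}

\section{Conclusion}

For a fixed convex class and Lipschitz losses, the worst-case cost of reusing one sample across $T$ stages is the additive term $\rho_{n,T}$, up to logarithmic factors. The upper bound rests on treating overfitting as a bounded change of measure and learning weights that undo it.

Several questions remain. The cost may be smaller for a particular design distribution or a particular loss, such as squared error. Our analysis does not cover classes that are themselves built from earlier fits, as in post hoc calibration. It would also be useful to attain the same rates with a small number of calls to an ordinary ERM routine.

\begin{thebibliography}{99}
\bibitem[Alon et~al.(2019)]{abm} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem[Alon et~al.(1997)]{alon} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44, 1997.
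\bibitem[Anthony and Bartlett(1999)]{ab} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Bartlett et~al.(2005)]{bbm} P.~Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Bassily et~al.(2016)]{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[Chen et~al.(2022)]{chen} Q.~Chen, V.~Syrgkanis, and M.~Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.
\bibitem[Cui and Lu(2026)]{cui} H.~Cui and Y.~M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.
\bibitem[Dwork et~al.(2015a)]{dworka} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
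\bibitem[Dwork et~al.(2015b)]{dworkb} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem[Dwork et~al.(2010)]{drv} C.~Dwork, G.~Rothblum, and S.~Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.
\bibitem[Feldman and Steinke(2017)]{fs} V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.
\bibitem[Foster and Syrgkanis(2023)]{foster} D.~Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Gribelyuk et~al.(2026)]{grib} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[Hardt and Rothblum(2010)]{hr} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
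\bibitem[Hardt and Ullman(2014)]{hu} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[Jung et~al.(2020)]{jung} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.
\bibitem[Livni(2024)]{livni} R.~Livni. Making progress based on false discoveries. \emph{ITCS}, 2024.
\bibitem[Lyu and Talwar(2024)]{lyu} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem[McSherry and Talwar(2007)]{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Mendelson and Vershynin(2003)]{mv} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.
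\bibitem[Nissim et~al.(2018)]{nissim} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of post-selection generalization. arXiv:1806.06100, 2018.
\bibitem[Steinke and Ullman(2015)]{su} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[van der Laan(2026)]{vdl} L.~van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.
\end{thebibliography}

\appendix

\section{Concentration inequalities for a reused sample}\label{app:conc}

\subsection{Stability preserves nonnegative means up to a constant factor}

\begin{lemma}\label{lem:stable}
Let $\Pi$ be a finite-valued randomized function of an i.i.d.\ sample $Z_1,\dots,Z_m$ from $P$. Suppose that its conditional mass function satisfies
\begin{equation}\label{eq:dp}
\sum_\pi\bigl\{p(\pi\mid\mathbf z)-\tfrac54\,p(\pi\mid\mathbf z')\bigr\}_+\le\delta
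\end{equation}
whenever the samples $\mathbf z$ and $\mathbf z'$ differ in one coordinate. Suppose also that $\Pi$ determines at most $M$ functions $\psi:\mathcal Z\to[0,1]$. Then, for $u\ge1$, with probability at least $1-2m\delta-2Me^{-u}$, all of these functions satisfy
\[
P_m\psi\le2P\psi+5u/m\qquad\text{and}\qquad P\psi\le2P_m\psi+5u/m.
\]
\end{lemma}

\begin{proof}
Given $\Pi=\pi$ and $Z_{<i}$, the observation $Z_i$ has $P$-density
\[
D_i(z)=\Pr(\Pi=\pi\mid Z_{<i},Z_i=z)\big/\Pr(\Pi=\pi\mid Z_{<i}).
\]
Let $\chi_i:=P(D_i-\frac54)_++P(\frac45-D_i)_+$. The expectation of the first term equals
\[
E\int\sum_\pi\bigl\{\Pr(\Pi=\pi\mid Z_{<i},Z_i=z)-\tfrac54\Pr(\Pi=\pi\mid Z_{<i})\bigr\}_+\,dP(z).
\]
This is at most $\delta$ by \eqref{eq:dp} and Jensen's inequality. Exchanging the roles of the two samples bounds the expectation of the second term by $\delta$ as well. By Markov's inequality, $\sum_i\chi_i\le1$ except with probability $2m\delta$.

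On this event, for each $\psi$, the conditional means $\mu_i:=E\{\psi(Z_i)\mid\Pi,Z_{<i}\}$ satisfy
\[
\tfrac45mP\psi-1\le\sum_i\mu_i\le\tfrac54mP\psi+1.
\]
For any real $\lambda$, we have $e^{\lambda\psi}\le1+(e^\lambda-1)\psi$. Conditionally on $\Pi$, the variable $\exp\sum_i\{\lambda\psi(Z_i)-(e^\lambda-1)\mu_i\}$ therefore has expectation at most one. Taking $\lambda=\pm1/2$ shows that, except with probability $2e^{-u}$,
\[
0.78\sum_i\mu_i-2u\le mP_m\psi\le1.3\sum_i\mu_i+2u.
\]
The last two displays and a union bound over $\psi$ give the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:events}}

Condition on $\omega$. The list $\Pi$ of outcomes of the draws then determines all requests and all functions $G_j$. There are at most $2N$ draws, namely at most $N$ updates and at most one other draw per request. Each draw has at most $2Le^b$ options. Note that $4NLe^b\le e^B$.

\paragraph{Part (a).}
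An option whose score is more than $2B$ below the largest is drawn with probability at most $e^{-2B}$. Hence (a) fails with probability at most $4NLe^be^{-2B}\le e^{-B}$.

\paragraph{Part (c), and a bound on large weights.}
Since $0\le\Psi'\le2$, replacing one observation changes each score $m\{\Gamma_j(q)-\gamma\}$ by at most $4\varepsilon$, for a given history. The same holds by assumption for \textsc{Select} requests. The probability of each option thus changes by a factor of at most $e^{\epsilon_0}$, where $\epsilon_0:=8\varepsilon$.

The composition theorem of \citet{drv} states that $N'$ adaptively chosen draws with this property satisfy \eqref{eq:dp} with $5/4$ replaced by $e^{\epsilon'}$, where
\[
\epsilon'=\epsilon_0\sqrt{2N'\log(1/\delta)}+N'\epsilon_0(e^{\epsilon_0}-1).
\]
With $N'=2N$ and $\delta=e^{-\Lambda}$, we get $\epsilon'\le0.16+0.02<\log(5/4)$.

Put $u_j:=U_{j-1}+U_j$ and $\psi_j:=(-G_j-1)_+$. Then $\psi_j\le|G_j|\le u_j$. Apply Lemma~\ref{lem:stable} to fold $j$, conditionally on the other folds, with $u=2B$. The functions are $\psi_j/\max\{u_j,1\}$ and the squares of all submitted functions, so $M\le1+Ne^b\le e^B$. Except with probability $2me^{-\Lambda}+2e^{-B}$ for each $j$, we obtain (c) and
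\begin{equation}\label{eq:tail}
P\psi_j-2P^j\psi_j\le10Bu_j/m.
\end{equation}
If $u_j=0$, then $\psi_j=0$ and \eqref{eq:tail} is trivial.

\paragraph{Replaying the interaction without one fold.}
Realize each draw by adding independent standard Gumbel variables to the scores and returning the maximizer. Fix $j$, and condition on these variables and on all folds other than $j$.

Call an option \emph{relevant} if it is an update at level $j-1$ or $j$. If $j=1$, also call every option of a \textsc{Select} request relevant. The scores of all other options do not involve fold $j$. Define the \emph{record} to be the list of pairs (number of the draw, index of the option) for the draws that returned a relevant option. Its length is at most $u_j$, and there are at most $(4NLe^b)^r\le e^{Br}$ possible records of length $r$.

The record determines $\Pi$ without any further reference to fold $j$. Indeed, a listed draw returns the listed option, and an unlisted draw returns the maximizer among the options that are not relevant. Each possible record therefore defines a final function $G_j$, and a list of submitted functions, that do not depend on fold $j$.

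\paragraph{Part (b).}
Let $\bar G_j:=[G_j]_1$. Direct calculation gives $\Psi(G_j)=\bar G_j-\bar G_j^2/2-2\psi_j$ and $G_j\ge\bar G_j-\psi_j$. Therefore
\begin{equation}\label{eq:split}
P^j\Psi(G_j)-PG_j\le\bigl\{P^j(\bar G_j-\bar G_j^2/2)-P\bar G_j\bigr\}+\bigl\{P\psi_j-2P^j\psi_j\bigr\}.
\end{equation}
For $|y|\le1$, we have $\exp\{(y-y^2/2)/2\}\le1+y/2$. For a fixed function $\bar G_j$, the first term on the right of \eqref{eq:split} thus exceeds $4Br/m$ with probability at most $e^{-2Br}$.

Take a union bound over records of each length $r\ge1$, and note that the empty record gives $G_j=0$. The first term is then at most $4Bu_j/m$, except with probability $\sum_{r\ge1}e^{-Br}\le2e^{-B}$. Adding \eqref{eq:tail} proves (b).

\paragraph{Part (d).}
If $U_{L-1}=0$, the record of fold $L$ is empty. The submitted functions are then those of the replay with the empty record. There are at most $Ne^b$ of them, and they do not depend on fold $L$. For each one, $Pe^{\pm q}\le\exp(\pm Pq+Pq^2)$. Hence (d) fails with probability at most $2Ne^be^{-2B}\le e^{-B}$.

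The failure probabilities sum to at most $(2+4L+2mL)e^{-\Lambda}\le7mLe^{-\Lambda}$.\qed

\section{Proofs of main results}

\subsection{Proof of Lemma \ref{lem:tree}}

Let $\F_k$ be a maximal subset of $\F'$ whose members are more than $\tau_k/2$ apart in the supremum norm over the pilot. By \eqref{eq:cover}, $|\F_k|\le e^{H_k}$. For $f\in\F'$, choose $\pi_kf\in\F_k$ within $\tau_k/2$ of $f$ on the pilot.

We first show that, except with probability $2e^{-\Lambda}$,
\begin{equation}\label{eq:except}
P(|f-\pi_kf|>\tau_k)\le10H_k/m\qquad\text{for all }f\in\F'.
\end{equation}
Suppose that this fails for some $f$, and draw an independent ghost sample of size $m$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $5H_k$ points where $|f-\pi_kf|>\tau_k$. Replace both functions by members of a $\tau_k/8$-cover over the $2m$ points. The two replacements differ by more than $3\tau_k/4$ at no pilot point and at $5H_k$ or more ghost points.

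Now swap each pilot point with its ghost independently with probability $1/2$. A fixed pair from the cover has this property with probability at most $2^{-5H_k}$. Hence \eqref{eq:except} fails with probability at most $2e^{2H_k}2^{-5H_k}\le2e^{-\Lambda}$.

The nodes at depth $k$ are the sequences $(\pi_1f,\dots,\pi_kf)$ for $f\in\F'$, and there are at most $e^{KH_k}$ of them. Their functions are defined by
\[
v_0:=0,\qquad v_k:=v_{k-1}+[\pi_kf-v_{k-1}]_{3\tau_k}.
\]
The value $v_k(x)$ lies between $v_{k-1}(x)$ and $\pi_kf(x)$, so it lies in $[-1,1]$. Set $v(f):=v_K$.

Fix $x$. If $|f-\pi_if|\le\tau_i$ at $x$ for all $i\le k$, then by induction the clipping is inactive and $|v_k-f|\le\tau_k$ at $x$. If the first violation occurs at level $k$, then at $x$,
\[
|v_K-f|\le\tau_{k-1}+3\sum_{i\ge k}\tau_i\le8\tau_k.
\]
Integrating and using \eqref{eq:except} for all $k\le K$ proves the lemma.\qed

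\subsection{Proof of Theorem \ref{thm:upper}}

Write $\Delta:=\delta_n^2(c)+\rho_{n,T}$. We have $K,L\le C\Lambda$ and $\Lambda\le C\log(nT/\eta)$. If $m=0$, then $n\le C\Lambda^2$, and the bound is trivial because $\Delta\ge1/(2n)$. Otherwise $m\ge n/(C\Lambda^2)$, and
\begin{equation}\label{eq:sizes}
\frac{B_k}m\le C\Lambda^5\frac{d_k}n,\qquad \frac1\varepsilon\le C\Lambda^{3/2}\sqrt T.
\end{equation}
Since $d_k\le d(\tau_k/32)$, definition \eqref{eq:rates} gives
\begin{equation}\label{eq:scale}
\min\Bigl\{\tau_k,\ \tau_k\sqrt{\frac{d_k}n},\ \frac{c\,d_k}n\Bigr\}+\tau_k\min\Bigl\{1,\ \frac{\sqrt T\,d_k}n\Bigr\}\le32\Delta.
\end{equation}
In particular, $\zeta\le C\Lambda^5\Delta$.

\paragraph{Step 1: the decomposition.}
Fix a round with loss $\ell$ and center $g$. For any leaf $v$, Condition~\ref{A1} gives $|\ell(v_k)-\ell(v)|\le\theta_k$. This implies $|h_{v_k}|\le|\ell(v)-\ell(g)|$. Taking $v=g$ and $k=0$ shows that $h$ vanishes at the root. Also, $S_\theta(y)$ is $1$-Lipschitz in each of $y$ and $\theta$, and $\theta_K=0$. Therefore
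\begin{equation}\label{eq:decomp}
\ell(v)-\ell(g)=\sum_{k=1}^Kq_{v_k},\qquad |q_{v_k}|\le\min\{6\tau_k,\ 2|\ell(v)-\ell(g)|\}.
\end{equation}

\paragraph{Step 2: each copy satisfies the assumptions of Theorem \ref{thm:conc}.}
Fix $k$. The folds of copy $k$ are used only in its own calibration draws and in the descent draws at depths $i\le k$. By \eqref{eq:decomp}, $\Q_k$ contains at most $e^{b_k}$ functions, each bounded by $\varepsilon$.

A descent draw at depth $i\le k$ has at most $e^{b_k}$ options and uses only the first fold of copy $k$. Replacing one observation in that fold changes $V_i$ by at most $24\tau_k/m$, and so changes each score by at most $4\varepsilon$. Such a draw is therefore a valid \textsc{Select} request. There are at most $TK(K+1)=N$ requests in total.

Let $\omega$ consist of the pilot, the folds of the other copies, the randomness of the pipeline, and the randomness of all draws that do not use copy $k$. Given $\omega$, each request is a function of the earlier outcomes of the draws that use copy $k$.

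Thus Theorem~\ref{thm:conc} applies to all $K$ copies. Together with Lemma~\ref{lem:tree}, its conclusions hold with probability at least $1-(7KLm+2K)e^{-\Lambda}\ge1-\eta$. We work on this event.

\paragraph{Step 3: the estimation error.}
For $u$ at depth $k$ and each $\lambda=2^{-i}\varepsilon/(6\tau_k)$ with $0\le i\le K$, Theorem~\ref{thm:conc} gives
\[
|\hat P_kq_u-Pq_u|\le CL\Bigl\{\lambda\|q_u\|^2+\frac{B_k}{m\lambda}\Bigr\}.
\]
The optimal value $\sqrt{B_k/m}\,/\|q_u\|$ of $\lambda$ is at least $n^{-1/2}/(6\tau_k)$. It therefore either exceeds the largest grid point or lies within a factor of two of some grid point. The error is also at most $18\tau_k$, because the weights lie in $[0,2]$. Using \eqref{eq:sizes}, we obtain
\begin{equation}\label{eq:bern}
|\hat P_kq_u-Pq_u|\le C\min\Bigl\{\tau_k,\ \Lambda^{7/2}\|q_u\|\sqrt{\frac{d_k}n}+\Lambda^{15/2}\tau_k\frac{\sqrt T\,d_k}n\Bigr\}.
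\end{equation}

For a leaf $v$, put $r(v):=R_t(v)-\inf_\F R_t+\zeta$. By \ref{A1} and Lemma~\ref{lem:tree}, $0\le\Reg_t(f_v)\le r(v)$. The infimum of $R_t$ over $\F'$ equals its infimum over $\F$, so some leaf $v^*$ has $r(v^*)\le3\zeta$.

Suppose that $c<\infty$. Since $\|v-f_v\|^2\le2\zeta$, Condition~\ref{A3} gives
\[
\|\ell(v)-\ell(f_{0,t})\|^2\le2c\,r(v)+4\zeta.
\]
By \eqref{eq:decomp}, it follows that $\|q_{v_k}\|^2\le16c\,\mathcal E(v)$, where $\mathcal E(v):=r(v)+r(g)+4\zeta$. Young's inequality then yields
\[
C\Lambda^{7/2}\|q_{v_k}\|\sqrt{\frac{d_k}n}\le\frac{\mathcal E(v)}{8K}+C'\Lambda^8\frac{c\,d_k}n
\]
for a universal constant $C'$. For any $c$, including $c=\infty$, we may instead use $\|q_{v_k}\|\le6\tau_k$. Insert the better of these bounds into \eqref{eq:bern}, apply \eqref{eq:scale}, and sum over $k$. For every leaf $v$, this gives
\begin{equation}\label{eq:unif}
\bigl|\hat R(v)-\{R_t(v)-R_t(g)\}\bigr|\le\tfrac18\mathcal E(v)+C\Lambda^9\Delta.
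\end{equation}

\paragraph{Step 4: the optimization error.}
Let $g'$ be the leaf reached by the descent. For siblings $u$ at depth $k$, the minimum of $\hat R$ over the leaves below $u$ differs from $V_k(u)$ by a common constant. Hence
\[
\hat R(g')-\min_v\hat R(v)=\sum_{k=1}^K\Bigl\{V_k(g'_k)-\min_{u\text{ child of }g'_{k-1}}V_k(u)\Bigr\}.
\]
The $k$th term is at most $12\tau_kB_k/(m\varepsilon)$, by Theorem~\ref{thm:conc} for copy $k$. It is also at most $48\tau_k$, because $|V_k|\le24\tau_k$. By \eqref{eq:sizes} and \eqref{eq:scale}, the sum is at most $C\Lambda^9\Delta$.

\paragraph{Step 5: conclusion.}
Let $\epsilon:=C\Lambda^9\Delta$ be large enough to bound $\zeta$, the optimization error, and the last term of \eqref{eq:unif}. Applying \eqref{eq:unif} to $g'$ and $v^*$ gives
\[
r(g')-r(v^*)\le\tfrac18\{r(g')+r(v^*)+2r(g)+8\zeta\}+3\epsilon,
\]
and hence $r(g')\le\frac12r(g)+9\epsilon$. The initial leaf has $r(g)\le2+\zeta$. After $K$ rounds,
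\[
\Reg_t(\hat f_t)\le r(g)\le2/n+19\epsilon.
\]
Since $1/n\le2\Delta$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $x_1,\dots,x_d$ be $\tau$-shattered with levels $s_j$, where $d\ge1$ and $\tau\le1$. It suffices to prove the lower bounds $C^{-1}\min\{\tau,\tau\sqrt{d/n},cd/n\}$ and $C^{-1}\tau\min\{1,\sqrt T\,d/n\}$ separately.

By convexity, the vectors $(f(x_j)-s_j)_{j\le d}$ with $f\in\F$ cover the cube $[-\tau,\tau]^d$. Otherwise, a linear functional would strictly separate a point of the cube from the convex hull of the $2^d$ shattering vectors. The shattering vector whose signs match the coefficients of this functional gives a contradiction.

\paragraph{The losses.}
Let $\kappa:=4/c\in[0,1/2]$. In both constructions, an observation is \emph{null} with probability $1-\mu$ and then has zero loss. Otherwise its covariate is uniform on $\{x_1,\dots,x_d\}$. An observation at $x_j$ has a weight $A\in\{0,1\}$, a label $Y\in\{-1,1\}$, and the loss
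\[
\tfrac12A\bigl\{|y_j-\tau Y|+\tfrac\kappa2y_j^2\bigr\},\qquad y_j:=f(x_j)-s_j\in[-2,2].
\]
This loss is convex and $1$-Lipschitz in $f(x_j)$. Let $\alpha_j$ be the probability that $A=1$ at $x_j$, and let $\bar\beta_j$ be the mean label given $A=1$ there. The risk is
\[
\frac\mu{2d}\sum_{j=1}^d\alpha_j\,\varphi_{\bar\beta_j}(y_j),\qquad \varphi_\beta(y):=\tau-\beta[y]_\tau+(|y|-\tau)_++\tfrac\kappa2y^2.
\]
Each $\varphi_\beta$ is $\kappa$-strongly convex and has a minimizer in $[-\tau,\tau]$. The risk is therefore minimized over all functions by a member of $\F$, with coordinates $y_j^*$, say. Moreover,
\[
\Reg(f)\ge\frac\kappa4\cdot\frac\mu d\sum_j\alpha_j(y_j-y_j^*)^2,
\]
so \ref{A3} holds with constant $c$. Comparing with the point $\tau\,\mathrm{sign}(\beta)$ gives
\begin{equation}\label{eq:excess}
\varphi_\beta(y)-\min\varphi_\beta\ge\tau|\beta|-\beta[y]_\tau-\kappa\tau^2/2.
\end{equation}

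\paragraph{The single-stage term.}
Use the same loss at every stage, with $A=1$. The label at $x_j$ is observed and has mean $\beta\sigma_j$, where $\sigma$ is uniform on $\{-1,1\}^d$ and
\[
\beta:=\max\bigl\{\kappa\tau,\ \min\{1/2,\sqrt{d/(6n)}\}\bigr\}\le1/2,\qquad \mu:=\min\{1,\ d/(6n\beta^2)\}.
\]
Changing one sign changes the law of the sample by at most $3n\mu\beta^2/d\le1/2$ in Kullback--Leibler divergence. By Pinsker's inequality, any learner has $\sigma_jy_j\le0$ with probability at least $1/4$. In that case, \eqref{eq:excess} is at least $\beta\tau/2$. The expected regret at each stage, averaged over $\sigma$, is thus at least
\[
\frac{\mu\beta\tau}{16}=\frac1{16}\min\Bigl\{\beta\tau,\ \frac{d\tau}{6n\beta}\Bigr\}\ge C^{-1}\min\Bigl\{\tau,\ \tau\sqrt{\frac dn},\ \frac{cd}n\Bigr\}.
\]
Some fixed $\sigma$ attains this bound on average over the stages.

\paragraph{The reuse term: construction.}
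Let $\mu:=\min\{1,\sqrt T\,d/(40n)\}$, and let $M$ be a large integer. At each $x_j$, place $M$ individuals $\nu=1,\dots,M$, each of probability $\mu/(dM)$. Give each individual independent uniform signs $\xi_{1,j,\nu},\dots,\xi_{T,j,\nu}$. An observation that is not null reveals $j$, $\nu$, and the signs of that individual. This defines a random distribution $P$.

Each individual has a score, initially zero, and is \emph{active} until the score exceeds $8\sqrt T$. At stage $t$, the pipeline acts as follows, independently for each $j$.

\begin{enumerate}[label=(\roman*)]
\item It draws $\beta_{t,j}$ uniformly from $[-1,1]$, and independent labels $Y_{t,j,\nu}\in\{-1,1\}$ with mean $\beta_{t,j}$.
\item It submits the loss above, with $A=1$ exactly for the active individuals. The loss is specified through the products $Y_{t,j,\nu}\xi_{t,j,\nu}$ for active $\nu$. The label of an observation is this product times the $t$th sign contained in the observation.
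\item On receiving $\hat f_t$, it sets $a_{t,j}:=[\hat f_t(x_j)-s_j]_\tau/\tau$ and adds $a_{t,j}(Y_{t,j,\nu}-\beta_{t,j})$ to the score of each active individual.
\end{enumerate}

\paragraph{The reuse term: analysis.}
Fix $j$ and drop it from the notation. Let $I$ be the set of sampled individuals at $x_j$, so that $E|I|\le n\mu/d$. Condition on the sample and on all earlier stages. The products of unsampled individuals are uniform signs that are independent of the current labels and means. Hence $a_t$ depends on $\beta_t$ and the current labels at $x_j$ only through the labels of active members of $I$.

Let $F(\beta)$ be the conditional mean of $a_t$ given $\beta_t=\beta$. Differentiating the likelihood of those labels gives
\[
E\Bigl[a_t\sum_{\nu\in I\text{ active}}(Y_{t,\nu}-\beta)\Bigm|\beta_t=\beta\Bigr]=(1-\beta^2)F'(\beta).
\]
By integration by parts, the average of the right side over $\beta$ is $2E(\beta_ta_t)$. The sum of the left sides over $t$ is the expected total final score of the members of $I$. No score exceeds $8\sqrt T+2\le10\sqrt T$, so
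\begin{equation}\label{eq:finger}
\frac1T\sum_{t=1}^TE(\beta_ta_t)\le\frac{5n\mu}{d\sqrt T}\le\frac18.
\end{equation}

The score of an unsampled individual is a martingale whose increments have second moment at most one. By Kolmogorov's inequality, it ever exceeds $8\sqrt T$ with probability at most $1/64$. The active fraction $\alpha_t$ therefore satisfies $E(1-\alpha_t)\le1/64+n/M$. The mean active label $\bar\beta_t$ satisfies $E\{\alpha_t|\bar\beta_t-\beta_t|\}\le M^{-1/2}$.

Since $\kappa\tau/2\le1/4$, inequality \eqref{eq:excess} shows that the learner's value $y$ at stage $t$ satisfies
\[
\alpha_t\{\varphi_{\bar\beta_t}(y)-\min\varphi_{\bar\beta_t}\}\ge\tau\bigl\{|\beta_t|-\beta_ta_t-\tfrac14-2(1-\alpha_t)-2\alpha_t|\bar\beta_t-\beta_t|\bigr\}.
\]
Take expectations, average over $t$, and use \eqref{eq:finger}. The result is at least
\[
\tau\Bigl(\frac12-\frac18-\frac14-\frac1{32}-\frac{2n}M-\frac2{\sqrt M}\Bigr)\ge\frac\tau{16}
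\]
for large $M$. Summing over $j$ shows that the average expected regret is at least
\[
\frac{\mu\tau}{32}\ge\frac{\tau}{1280}\min\Bigl\{1,\ \frac{\sqrt T\,d}n\Bigr\}.
\]
This is an average over the signs $\xi$, so some fixed choice of signs, and hence some fixed $P$, attains it.\qed

\end{document}
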